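# The Asymptotics of the Minimal Dispersion for Convex Test Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in the $d$-dimensional unit cube, consider the largest volume of a convex subset containing none of them. We prove that its minimum over all point sets is $(1+o(1))\,2^d/n$ as $d\to\infty$, provided that $n^{1/d}/d\to\infty$ and $\log n=2^{d/2}e^{\theta\sqrt d}$ with $\theta\to-\infty$. On the torus the first condition can be relaxed to $n\ge(2\log d)^{d/2}$. In these ranges independent uniformly distributed points are asymptotically optimal. We also determine where the formula breaks down for such random points: for fixed $\theta$ their dispersion is asymptotic to $2^d/(n\,\mathbb P(g\ge 2\theta))$, where $g$ is standard normal.

## 1 Introduction and Main Results

Let $P$ be a set of $n$ points in $[0,1]^d$ and let $\mathcal B$ be a class of measurable test sets. With $|B|$ denoting volume, the *dispersion* of $P$ is
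$$
\operatorname{disp}(P,\mathcal B):=\sup\{|B| : B\in\mathcal B,\ B\cap P=\emptyset\}.
$$
The *minimal dispersion* and its *inverse* are
$$
\operatorname{disp}_{\mathcal B}(n,d):=\inf_{\#P=n}\operatorname{disp}(P,\mathcal B),\qquad 
N_{\mathcal B}(d,\varepsilon):=\min\{n:\operatorname{disp}_{\mathcal B}(n,d)\le\varepsilon\}.
$$

In this generality the notion is due to Rote and Tichy [18]. Rudolf [19] studied its dependence on the dimension. He bounded the minimal dispersion in terms of the size of a $\delta$-cover of $\mathcal B$ and applied the bound to axis-parallel boxes in the cube and on the torus. Improvements followed in [15, 6, 1]. For boxes in the cube, Wengiel [23] has determined the inverse up to a factor $O(\log d)$.

We consider convex test sets, whose VC-dimension is infinite for $d\ge2$. Let $\mathcal B_{\rm conv}$ be the class of convex subsets of $[0,1]^d$. Its periodic counterpart $\mathcal B_{\rm tor}$ consists of the convex subsets of the cubes $y+(0,1)^d$, $y\in\mathbb R^d$, taken modulo $\mathbb Z^d$. Clearly $\operatorname{disp}(P,\mathcal B_{\rm conv})\le\operatorname{disp}(P,\mathcal B_{\rm tor})$.

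Estimating $\operatorname{disp}_{\mathcal B_{\rm conv}}(n,d)$ is the problem of Danzer and Rogers, see [2, 21, 12]. The usual upper bound replaces a convex set by its John ellipsoid and applies the VC-dimension estimate of [4]. Together with the lower bound for boxes from [6], this gives for large $n$
$$
\frac{c\,d}{n}\le \operatorname{disp}_{\mathcal B_{\rm conv}}(n,d)\le \frac{C\,d^{\,d+2}\log n}{n}. \tag{1}
$$

Our aim is an asymptotic formula in high dimension. Throughout, $n=n(d)$ and $d\to\infty$. We use the growth condition
$$
\mathcal B=\mathcal B_{\rm conv}\ \text{ and }\ n^{1/d}/d\to\infty,\qquad\text{or}\qquad 
\mathcal B=\mathcal B_{\rm tor}\ \text{ and }\ n\ge(2\log d)^{d/2}, \tag{G}
$$
and we define $\theta(n,d)$ by
$$
\log n=2^{d/2}e^{\theta(n,d)\sqrt d}.
$$

**Theorem 1.** *If (G) holds and $\theta(n,d)\to-\infty$, then*
$$
\operatorname{disp}_{\mathcal B}(n,d)=(1+o(1))\,\frac{2^d}{n}.
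$$
*The lower bound requires only (G).*

The theorem allows $n$ to be doubly exponential in $d$, for example $n=\lfloor\exp(2^{0.49d})\rfloor$. No logarithmic factor appears in this range. The constant $2^d$ is the one in Minkowski's convex body theorem, although neither a lattice nor a symmetry is present.

**Corollary 1.** *(a) Let $\theta(1/\varepsilon,d)\to-\infty$, and let (G) hold with $1/\varepsilon$ in place of $n$. Then $N_{\mathcal B}(d,\varepsilon)=(1+o(1))\,2^d\varepsilon^{-1}$.*

*(b) A subset of $\mathbb R^d$ which meets every convex set of volume one has lower density at least $(1-o(1))\,2^d$.*

The upper bound in Theorem 1 is attained by random points, and for these we can pass beyond the range of that theorem. Let $g$ be a standard normal variable and put $\Psi(\theta):=\mathbb P(g\ge2\theta)$, with $\Psi(-\infty)=1$.

**Theorem 2.** *Let $P_n$ consist of $n$ independent uniformly distributed points. If (G) holds and $\theta(n,d)\to\theta\in[-\infty,\infty)$, then*
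$$
\frac{n}{2^d}\operatorname{disp}(P_n,\mathcal B)\longrightarrow\frac1{\Psi(\theta)}\qquad\text{in }L^1 .
$$

This complements a theorem of Peres and Yang [17], by which $\operatorname{disp}(P_n,\mathcal B_{\rm conv})\sim d\log n/n$ almost surely for fixed $d$ and $n\to\infty$.

Let us describe the proofs. For the lower bound, add a point to $P$ and dilate its Voronoi cell by the factor two. The resulting convex set has no point of $P$ in its interior. After a small random change of the scalar product, its average volume is asymptotically at least as large as for a Poisson process.

For the upper bound, a finite outer cover first places every empty convex set $K$ in a body $C$ of moderate volume. Each point $x$ of the point set then excludes from $K$ one half of the Macbeath region $C\cap(2x-C)$, see [16]. The difficulty is that these halves may be chosen with knowledge of the whole point set. We show that every such choice can be modelled by a rule with a very short description. A union bound as in [19] is then applied to the rules instead of the test sets.

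## 2 Auxiliary Results, Proofs and Remarks

We write $\mathbb B$ for the Euclidean unit ball, $\omega_d=|\mathbb B|$, $V(w)=\omega_d\|w\|^d$ and $(j)_i=j(j-1)\cdots(j-i+1)$. Inequalities are claimed for sufficiently large $d$. We begin with the lower bound.

**Lemma 1.** *Under (G) we have $\operatorname{disp}_{\mathcal B}(n,d)\ge(1-o(1))\,2^d/n$.*

*Proof.* Let $\#P=n$. Put $\ell=n^{1/d}$, $W=[0,\ell]^d$ and $\tilde P=\ell(P+\mathbb Z^d)$, so that $\tilde P$ has density at most one. For a symmetric matrix $T$ and $y\in W$, the set
$$
K_y=\{z\in\mathbb R^d:\langle T(x-y),z-x\rangle<0\ \text{ for all }x\in\tilde P\}
$$
is convex and misses $\tilde P$. With $c=y+w$ we have
$$
y+2w\in K_y\iff \langle Tw,w\rangle<\langle T(x-c),x-c\rangle\ \text{ for all }x\in\tilde P. \tag{2}
$$

Fix a small $\varepsilon>0$ and let $v_1=\varepsilon^{-1/2}$. Choose $\kappa$ so large that $\zeta=\exp(-\kappa g/2-\kappa^2/8)$ satisfies $\mathbb P(v_1\zeta\ge\varepsilon)<\varepsilon$. Let $G$ be the symmetric part of a $d\times d$ matrix with independent standard normal entries, and set $T=I+\kappa G/d$. Then
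$$
\operatorname{Cov}\big(\langle Gw,w\rangle,\langle Gw',w'\rangle\big)=\langle w,w'\rangle^2\ge0. \tag{3}
$$
In probability, $\|G\|=O(\sqrt d)$, $\operatorname{tr}G=O(\sqrt d)$ and $\operatorname{tr}G^2\sim d^2/2$. Hence $\log\det T\to-\kappa^2/4$.

For $0<v\le v_1$ define $s_v$ by $\omega_ds_v^{d/2}=ve^{-\kappa^2/8}$, and let $E(v)=\{w:\langle Tw,w\rangle\le s_v\}$. There is an event $\mathcal G$ of probability $1-o(1)$ on which $\|T-I\|=o(1)$ and $|E(v)|=(1+o(1))v$. Since $\omega_d^{-2/d}\sim d/(2\pi e)$, on $\mathcal G$ we also have
$$
E(v)\subseteq\sqrt{2s_v}\,\mathbb B\qquad\text{and}\qquad E(v_1)\subseteq\sqrt{d/17}\,\mathbb B .
$$

Put $h(w)=\mathbb P\big(w\in E(v)\cap\sqrt{2s_v}\,\mathbb B\big)$. Then
$$
h(w)=\mathbb P(V(w)\le v\zeta_d),\qquad \zeta_d=e^{-\kappa^2/8}\max\{1/2,\,1+\kappa g/d\}^{-d/2}.
$$
We have $\zeta_d\to\zeta$ and $\zeta_d\le e^{\kappa|g|}$. Therefore $\int h=v\,\mathbb E\zeta_d=(1+o(1))v$, and $h(w)\le\varepsilon$ whenever $V(w)\ge\varepsilon$.

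All but a fraction $\varepsilon$ of the points $c\in W$ satisfy $V(x-c)\ge\varepsilon$ for every $x\in\tilde P$. By Slepian's inequality [20], nonnegatively correlated Gaussian variables exceed given thresholds simultaneously with at least the product of the individual probabilities. Thus (3) gives, for such $c$,
$$
\mathbb P\big(\mathcal G,\ (c+E(v))\cap\tilde P=\emptyset\big)\ge\prod_{x\in\tilde P}(1-h(x-c))-o(1)\ge\exp\Big(-\sum_{x\in\tilde P}\frac{h(x-c)}{1-\varepsilon}\Big)-o(1).
$$
By Jensen's inequality, the average of the left-hand side over all $c\in W$ is at least $e^{-v/(1-\varepsilon)}-\varepsilon-o(1)$.

If $c+E(v)$ misses $\tilde P$, then every $w\in E(v)$ satisfies the right-hand side of (2). For fixed $w$, averaging over $c\in W$ is the same as averaging over $y\in W$, by periodicity. Integrating over $v$, we find a matrix $T$ in $\mathcal G$ with
$$
\frac1n\int_W\big|\{w\in E(v_1):y+2w\in K_y\}\big|\,dy\ \ge\ \int_0^{v_1}\big(e^{-v/(1-\varepsilon)}-\varepsilon\big)\,dv-o(1). \tag{4}
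$$

To obtain a test set, we intersect $K_y$ with $W$ in the case of the cube, and with $y+(-\ell/2,\ell/2)^d$ in the case of the torus. In the first case we lose at most a fraction $2d/\ell$ of the pairs $(y,w)\in W\times E(v_1)$, because $\|w\|_1\le d$. In the second case we lose the pairs with $\|w\|_\infty\ge\ell/4$. A cap of $\mathbb B$ at distance $s$ from the origin has relative volume at most $e^{-ds^2/2}$, so their fraction is at most $2d\exp(-17\ell^2/32)$. Both losses are $o(1)$ by (G).

Finally, the map $w\mapsto y+2w$ multiplies volumes by $2^d$, and the integral on the right of (4) tends to $1$ as $\varepsilon\to0$. ∎

**Remark 1.** The choice $T=I$ and a union bound give $1-v$ in place of $e^{-v}$, and hence the constant $1/2$. The random scalar product recovers the missing factor two.

We turn to the upper bound. Fix $\theta\in\mathbb R$ and set
$$
L=2^{d/2}e^{\theta\sqrt d},\quad D=e^{d^{1/4}},\quad \gamma=e^{-d^{1/3}},\quad t=d^{4/5},\quad p=e^{-d^{9/10}},\quad \tau=e^{-d^2}.
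$$
Each term of the sequence $d,\ D,\ \gamma^{-1},\ e^{\sqrt d},\ e^t,\ p^{-1},\ e^d,\ \tau^{-1}$ eventually exceeds every fixed power of its predecessor. Let $B_0=d^2\mathbb B$, and let $U$ be a $\tau$-net of the unit sphere with $\log\#U\le2d^3$. A slab of width $\eta$ meets $B_0$ in volume at most $\eta(2d^2)^{d-1}$. Let $\Pi$ be a Poisson process of intensity one in $\mathbb R^d$.

**Proposition 1.** *Fix $\alpha>0$. With probability at least $1-e^{-DL/2}$, every compact convex set $K\subseteq B_0$ with $|K|\ge(1+\alpha)2^d/\Psi(\theta)$ meets $\Pi$.*

The next two lemmas provide the outer cover. The first uses the zonoid regions of [13] and a shadow system argument of the kind found in [7].

**Lemma 2.** *Let $\delta=1/(d^2L)$. Every convex body $C$ contains a convex set $Z$ with $|Z|\ge2^{-d}L|C|$ such that each closed half-space meeting $Z$ contains at least a fraction $\delta/e$ of $C$.*

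*Proof.* Let $v=\delta|C|$. Let $Z(C)$ be the convex set of barycenters of all functions $0\le\varphi\le\mathbf 1_C$ with integral $v$. Among these functions, the indicator of the cap of volume $v$ in direction $u$ has the barycenter farthest in direction $u$. By Grünbaum's theorem [11], a half-space containing the barycenter of a convex body contains at least a fraction $1/e$ of it. Applied to the cap, this gives the half-space property.

Next we show that Steiner symmetrization of $C$ does not increase $|Z(C)|$. Let $C_0$ be the symmetral, let $c(y)$ be the midpoint of the chord of $C$ above $y$, and put $C_\eta=\{(y,r+\eta c(y)):(y,r)\in C_0\}$. This shear preserves volume, and it moves each barycenter vertically at constant speed. On a given vertical line, the upper endpoint of $Z(C_\eta)$ is therefore convex in $\eta$ and the lower endpoint is concave. So $|Z(C_\eta)|$ is convex on $[-1,1]$. Since $C_1=C$ and $C_{-1}$ is its mirror image, $|Z(C_0)|\le|Z(C)|$.

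Suitable iterated symmetrals converge to the ball $r\mathbb B$ of volume $|C|$. For fixed $v$ the region $Z$ increases with the body. Hence $|Z(C)|\ge|Z(r'\mathbb B)|$ for all $r'<r$.

Define $s$ by $s^d=2^{-d}L$. Then $s\to2^{-1/2}$ and $4s^2(1-s^2)=1-O(1/d)$, so that $(1-s^2)^{d/2}\ge c_\theta/L$ with $c_\theta>0$. The cap of $r\mathbb B$ at distance $sr$ contains a cone of relative volume at least $(1-s)(1-s^2)^{d/2}/d>\delta$. For $r'$ close to $r$, the convex and rotation invariant set $Z(r'\mathbb B)$ thus contains $sr\mathbb B$. ∎

**Lemma 3.** *There is a family $\Gamma$ of compact convex subsets of $B_0$ with $\log\#\Gamma\le d^8L$ and the following property. With probability at least $1-\#\Gamma\,e^{-DL}$, every compact convex $K\subseteq B_0$ which misses $\Pi$ lies in some $C\in\Gamma$ with $|C|\le D2^d$.*

*Proof.* Let $\Gamma$ consist of the intersections of $B_0$ with at most $\lceil d^4L\rceil$ half-spaces $\{z:\langle u,z\rangle\le h\}$, where $u\in U$, $h\in\tau\mathbb Z$ and $|h|\le2d^2$. With the stated probability, $\Pi$ meets the set $Z$ of Lemma 2 for every $C\in\Gamma$ with $|C|>D2^d$.

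Start with $C=B_0$. As long as $|C|>D2^d$, choose $x\in\Pi\cap Z$ and a half-space which contains $K$ and has $x$ on its boundary. Round it to an admissible half-space which still contains $K$, and intersect $C$ with the result. Within $B_0$, the rounding adds at most a slab of width $3d^2\tau$, whose volume is $o(1)=o(\delta|C|)$. So each step removes at least a fraction $\delta/3$ of $C$. Since $|B_0|e^{-d^2/3}<1$, the procedure stops within $\lceil d^4L\rceil$ steps. ∎

Now fix $C\in\Gamma$ with $2^d\le|C|\le D2^d$. All estimates below are uniform in $C$. Let
$$
M_x=C\cap(2x-C),\qquad m(x)=|M_x|.
$$
The function $m$ is log-concave and supported in $C$, and $\int m=2^{-d}|C|^2\le D^22^d$. Define $b$ by $\log b=\int m\log m/\int m$. Jensen's inequality gives $b\ge2^{-d}|C|\ge1$. Put
$$
a=\min\{be^t,\ \gamma^52^d/L\},\qquad \Lambda=2^d/a,\qquad R=\{x:be^{-t}\le m(x)\le a\}.
$$
Then
$$
\gamma^{-5}L\le\Lambda\le2^d,\qquad m\ge ae^{-2t}\ \text{ on }R,\qquad |R|\le e^{3t}\Lambda. \tag{5}
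$$

**Lemma 4.** *(a) For $x\in R$ we have $\int|M_x\cap M_y|^2\,dy\le e^{-d/70}Da^2$.*

*(b) Uniformly over measurable sets $E\subseteq C$,*
$$
\int_R|E\cap(2x-E)|\,dx\ge(\Psi(\theta)-o(1))\,2^{-d}|E|^2-o(2^d).
$$

*Proof.* (a) The sharp Young inequality [3] implies, for $0<s<1/2$,
$$
\|f_1*f_2\|_2^2\le\big(s^s(1-s)^{s-1}\big)^d\,\|f_1\|_{1/(1-s)}^2\,\|f_2\|_{1/(1/2+s)}^2 .
$$
The constant is at most $(es)^{sd}$. Moreover, $m(x)\ge e^{-t}\ge3^{-d}|C|$ and $|M_x\cap M_y|\le(\mathbf 1_{M_x}*\mathbf 1_C)(2y)$. Hence
$$
\int|M_x\cap M_y|^2\,dy\le2^{-d}(es)^{sd}m(x)^{2-2s}|C|^{1+2s}\le(9es)^{sd}Da^2 .
$$
Choose $s=1/(9e^2)>1/70$.

(b) Let $X$ be uniform in $\mathbb B$, and let $X'$ be an independent copy of $X$ or a fixed unit vector. In probability, $2\|(X+X')/2\|^2=1+\langle X,X'\rangle+O(1/d)$. Also $\sqrt d\,\langle X,X'\rangle$ converges in distribution to $g$. Therefore
$$
\mathbb P\Big(\big\|\tfrac12(X+X')\big\|^d>2^{-d}L\,e^{o(\sqrt d)}\Big)\longrightarrow\Psi(\theta). \tag{6}
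$$

We may assume $|E|\ge2^d/d$, since otherwise the claim is trivial. The integral of $|E\cap(2x-E)|$ over $\mathbb R^d$ equals $2^{-d}|E|^2$. The complement of $R$ is covered by
$$
Q_1=\{x:|\log m(x)-\log b|>t\}\qquad\text{and}\qquad Q_2=\{x:m(x)>\gamma^52^d/L\}.
$$

By [5, Theorem 1.1], a random vector $Y$ with a log-concave density $\varrho$ on $\mathbb R^d$ satisfies
$$
\mathbb P\big(|\log\varrho(Y)-\mathbb E\log\varrho(Y)|\ge s\sqrt d\big)\le2e^{-cs}
$$
with an absolute constant $c>0$. So $Q_1$ contributes at most $\int_{Q_1}m\le2e^{-cd^{3/10}}D^22^d=o(2^d)$.

Further, $|Q_2|\le D^2\gamma^{-5}L=Le^{o(\sqrt d)}$. The contribution of $Q_2$ is
$$
2^{-d}\iint\mathbf 1_E(z)\,\mathbf 1_E(z')\,\mathbf 1_{2Q_2}(z+z')\,dz\,dz' .
$$
By the Riesz rearrangement inequality [14, Theorem 3.7], this does not decrease if $E$ and $Q_2$ are replaced by centered balls of the same volumes. By (6), it is then at most $(1-\Psi(\theta)+o(1))2^{-d}|E|^2$. ∎

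The following lemma contains all that we still need from $\Pi$. Its deletion step uses the disjointness argument of Erdős and Tetali [9].

**Lemma 5.** *Let $\mathcal F$ be a deterministic family of at most $\exp(\gamma^3\Lambda)$ measurable functions $\varphi$ with $|\varphi|\le m\mathbf 1_R$. With probability at least $1-2e^{-DL}$ there is a set $\Xi\subseteq\Pi\cap R$ such that*

1. *$\sum_{x\in\Xi}\varphi(x)\le\int\varphi+2\gamma2^d$ for all $\varphi\in\mathcal F$,*
2. *$|M_x\cap M_y|\le e^{-d/300}a$ for distinct $x,y\in\Xi$,*
3. *no point belongs to more than $D^2$ of the sets $M_x$, $x\in\Xi$.*

*Proof.* We have $|\varphi|\le a$ and $\int\varphi^2\le aD^22^d$. Bernstein's inequality gives
$$
\mathbb P\Big(\sum_{x\in\Pi}\varphi(x)>\int\varphi+\gamma2^d\Big)\le\exp\Big(-\frac{\gamma^2\Lambda}{3D^2}\Big)\le e^{-2\gamma^3\Lambda}.
$$
So with probability at least $1-e^{-\gamma^3\Lambda}$, none of these events occurs for $\varphi\in\mathcal F$.

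Call a subset of $R$ *bad* if it is a pair violating property 2, or if it consists of $j=\lceil D^2\rceil$ points in a common translate of $C/2$. Since $z\in M_x$ implies $x\in(z+C)/2$, a set without bad subsets has properties 2 and 3.

By Lemma 4(a) and Markov's inequality, the expected number of bad pairs in $\Pi$ is at most $|R|e^{-d/150}\le\Lambda e^{-d/200}$. If $j$ points lie in a translate of $C/2$, then they lie in $y+(1+1/d)C/2$ for all $y$ in a translate of $-C/(2d)$. We integrate over $j-1$ of the points, then over $y$, and then over the last point, which lies in $C$. This bounds the expected number of bad $j$-sets by $(2d)^d(eD)^j/j!\le1$.

Let $\mu$ be the expected number of all bad subsets of $\Pi$, and let $j_0=\lceil\gamma^3\Lambda\rceil\ge e^2\mu$. The expected number of families of $j_0$ pairwise disjoint bad subsets is at most $\mu^{j_0}/j_0!\le e^{-j_0}$. If there is no such family, we obtain $\Xi$ from $\Pi\cap R$ by deleting the points of a maximal disjoint family. No bad subset remains, and each sum in property 1 changes by at most $ajj_0\le\gamma2^d$. Finally, $\gamma^3\Lambda\ge DL$ by (5). ∎

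For $u\in U$ consider the half region
$$
S(x,u)=\{z\in M_x:\langle u,z-x\rangle>0\}.
$$
A *rule* $\pi$ assigns to each $x\in R$, measurably, a probability vector $(\pi(x,u))_{u\in U}$. Its *load* is the function
$$
A_\pi(z)=\int_R\sum_{u\in U}\pi(x,u)\,\mathbf 1_{S(x,u)}(z)\,dx .
$$
Note that $0\le A_\pi\le2^{-d}|C|\le D$.

If the points of $\Pi\cap R$ chose their halves independently according to $\pi$, then $z$ would remain uncovered with probability $e^{-A_\pi(z)}$. We need a polynomial substitute for this fact. Fix an integer $k\ge2$ and let
$$
e_k(s)=\sum_{i=0}^k\frac{s^i}{i!},\qquad f=\frac1{e_k}.
$$
Part (a) of the next lemma is Selberg's sieve, written in terms of the identities by which Chen [8] characterizes the Poisson law.

**Lemma 6.** *(a) There are continuous functions $w_0,\dots,w_{2k-1}$ with $|w_i(s)|\le c_k(1+s)^{2k}$ such that, for all $s\ge0$ and all integers $j\ge0$,*
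$$
\mathbf 1_{\{j=0\}}\le f(s)+\sum_{i<2k}w_i(s)\big((j)_{i+1}-s\,(j)_i\big).
$$

*(b) Uniformly over all rules,*
$$
\int_Cf(A_\pi(z))\,dz\le\Big(\frac1{\Psi(\theta)}\int_0^\infty f(s)\,ds+o(1)\Big)2^d .
$$

*Proof.* (a) Define polynomials $q_i$ by $\sum_iq_i(j)r^i=e^{sr}(1-r)^j$. If $Y$ is Poisson distributed with mean $s$, then
$$
\mathbb E\,e^{sr}(1-r)^Ye^{sr'}(1-r')^Y=e^{srr'}.
$$
So the variables $q_i(Y)$ are orthogonal, and $\mathbb Eq_i(Y)^2=s^i/i!=q_i(0)$. The polynomial
$$
q(j)=\frac1{e_k(s)}\sum_{i\le k}q_i(j)=\sum_{i\le k}(-1)^i\binom ji\frac{e_{k-i}(s)}{e_k(s)}
$$
therefore satisfies $q(0)=1$ and $\mathbb Eq(Y)^2=f(s)$.

Write $q(j)^2=\sum_{l\le2k}\beta_l(s)(j)_l$. The coefficients $\beta_l$ are bounded in terms of $k$, and $\sum_l\beta_l(s)s^l=f(s)$. Now use $\mathbf 1_{\{j=0\}}\le q(j)^2$ and
$$
(j)_l-s^l=\sum_{i<l}s^{l-1-i}\big((j)_{i+1}-s\,(j)_i\big).
$$

(b) For $E\subseteq C$, the set $E\cap(2x-E)$ is symmetric about $x$ and contained in $M_x$. Half of its volume thus lies in $S(x,u)$, for every $u$. Lemma 4(b) yields
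$$
\int_EA_\pi\ge(\Psi(\theta)-o(1))\,2^{-d-1}|E|^2-o(2^d).
$$
Apply this to $E=\{z\in C:A_\pi(z)<s\}$ and maximize the resulting quadratic in $|E|$. Uniformly in $s\ge0$, we get
$$
\int_C(s-A_\pi)_+\le\Big(\frac{s^2}{2(\Psi(\theta)-o(1))}+o(1)\Big)2^d. \tag{7}
$$

Comparing coefficients gives $se_{k-2}\le ke_{k-1}$, and hence $e_ke_{k-2}\le e_{k-1}^2$. Thus $f''=(2e_{k-1}^2-e_ke_{k-2})/e_k^3\ge0$. Integrate (7) against $f''(s)\,ds$ and use
$$
f(A)=\int_0^\infty(s-A)_+f''(s)\,ds,\qquad\int_0^\infty\frac{s^2}{2}f''(s)\,ds=\int_0^\infty f,\qquad\int_0^\infty f''=1 .
$$
This gives the claim. ∎

Next we construct the family $\mathcal F$. Put $H=D^{7k}$. For every rule we have
$$
\sum_{i<2k}|w_i(A_\pi(z))|\,D^{2i}\le H. \tag{8}
$$
Let $\mathcal S$ consist of the sets $S(x,u)$ with $u\in U$ and $x$ in a minimal $\tau$-net of $B_0$. Then $\log\#\mathcal S\le4d^3$. Every $S(x,u)$ with $x\in R$ differs from a member of $\mathcal S$ by a set of volume at most $5\tau(2d^2)^{d-1}\le e^{-d^2/2}$.

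A *sketch* is a sum $\sigma$ of at most $\sqrt p\,\Lambda$ indicator functions of members of $\mathcal S$. For a rule $\pi$, a sketch $\sigma$, $x\in R$ and $u\in U$, let $\psi_{\pi,\sigma}(x,u)$ be the point of $[-1,1]$ nearest to
$$
\frac1{Hm(x)}\sum_{i<2k}p^{-i}\int_{S(x,u)}w_i(A_\pi(z))\,(\sigma(z))_i\,dz. \tag{9}
$$

Let $J=\lceil\gamma^{-3}\rceil$. A sequence of sketches $\sigma_1,\dots,\sigma_J$ recursively determines rules $\pi_j$ and functions $\psi_j,\varphi_j$ by
$$
\pi_j(x,u)\propto\exp\Big(\gamma\sum_{i<j}\psi_i(x,u)\Big),\qquad\psi_j=\psi_{\pi_j,\sigma_j},\qquad\varphi_j(x)=m(x)\sum_u\pi_j(x,u)\psi_j(x,u), \tag{10}
$$
where $\varphi_j=0$ outside $R$. Let $\mathcal F$ consist of $m\mathbf 1_R$ and all functions $\varphi_j$ which arise in this way. This family does not depend on $\Pi$, and
$$
\#\mathcal F\le1+J\exp(Jd^4\sqrt p\,\Lambda)\le\exp(\gamma^3\Lambda).
$$

Suppose now that $\Xi$ is as in Lemma 5 for this family. Property 1 for $\varphi=m\mathbf 1_R$, together with (5), gives
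$$
\sum_{x\in\Xi}m(x)\le2D^22^d,\qquad\#\Xi\le e^{3t}\Lambda\le3^d. \tag{11}
$$
Let arbitrary directions $u_x\in U$, $x\in\Xi$, be given. Put
$$
\nu=\sum_{y\in\Xi}\mathbf 1_{S(y,u_y)},\qquad\nu^x=\sum_{y\in\Xi\setminus\{x\}}\mathbf 1_{S(y,u_y)},\qquad F_\pi(x,u)=\sum_{i<2k}\int_{S(x,u)}w_i(A_\pi)\,(\nu^x)_i .
$$
By (8) and property 3, $|F_\pi(x,u)|\le Hm(x)$. We have the identity $\sum_{x\in\Xi}\mathbf 1_{S(x,u_x)}(\nu^x)_i=(\nu)_{i+1}$. Therefore Lemma 6(a), integrated over $C$ with $j=\nu(z)$ and $s=A_\pi(z)$, gives for every rule
$$
|\{z\in C:\nu(z)=0\}|\le\int_Cf(A_\pi)+\Delta(\pi), \tag{12}
$$
where
$$
\Delta(\pi)=\sum_{x\in\Xi}F_\pi(x,u_x)-\int_R\sum_u\pi(x,u)F_\pi(x,u)\,dx .
$$
It remains to find a rule with $\Delta(\pi)\le o(2^d)$. The key point is that $F_\pi$ can be recovered from a small fraction of the half regions.

**Lemma 7.** *For every rule $\pi$ there is a sketch $\sigma$ such that the error $\mathcal E(x,u)=|Hm(x)\psi_{\pi,\sigma}(x,u)-F_\pi(x,u)|$ satisfies*
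$$
\sum_{x\in\Xi}\mathcal E(x,u_x)+\int_R\sum_u\pi(x,u)\,\mathcal E(x,u)\,dx\le\gamma2^d. \tag{13}
$$

*Proof.* Select each $y\in\Xi$ independently with probability $p$. Let $\hat\nu$ and $\hat\nu^x$ be the sums $\nu$ and $\nu^x$ restricted to the selected points. The random variable
$$
\hat F(x,u)=\sum_{i<2k}p^{-i}\int_{S(x,u)}w_i(A_\pi)\,(\hat\nu^x)_i
$$
has mean $F_\pi(x,u)$. By (8) and property 3, changing the decision on one point $y\ne x$ changes it by at most $p^{-2k}H|M_x\cap M_y|$. The Efron–Stein inequality thus gives
$$
\mathbb E|\hat F(x,u)-F_\pi(x,u)|\le p^{-2k}H\rho(x),\qquad\text{where}\quad\rho(x)^2=\sum_{y\in\Xi\setminus\{x\}}|M_x\cap M_y|^2 .
$$

For $x\in\Xi$, properties 2 and 3 yield $\rho(x)^2\le e^{-d/300}D^2a^2$. Lemma 4(a) yields $\int\rho^2\le\#\Xi\,e^{-d/70}Da^2$. With (5), (11) and the Cauchy–Schwarz inequality we obtain
$$
\sum_{x\in\Xi}\rho(x)+\int_R\rho\le2De^{3t}e^{-d/600}\,2^d .
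$$

First use $\hat\nu$ in place of $\sigma$ in (9). We have $\hat\nu=\hat\nu^x$ unless $x$ is a selected point, and in that case the error is at most $2Hm(x)$. The truncation to $[-1,1]$ can only reduce the error. So the expectation of the left-hand side of (13) is at most
$$
\big(2p^{-2k}HDe^{3t}e^{-d/600}+4pHD^2\big)2^d\le\tfrac14\gamma2^d .
$$
By Markov's inequality, some selection has total error at most $\frac34\gamma2^d$ and consists of at most $3p\,\#\Xi\le\sqrt p\,\Lambda$ points.

Now replace each selected half region by its approximation in $\mathcal S$. The resulting sketch differs from $\hat\nu$ on a set of volume at most $3^de^{-d^2/2}$, and both functions are bounded by $3^d$. The total error changes by at most $e^{-d^2/2+O(kd)}=o(1)$. ∎

The recursion (10) is the multiplicative weights method [10]. Its use for constructing a simple model of a complicated object follows the idea of [22].

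*Proof of Proposition 1.* By dominated convergence we can fix $k$ with $\int_0^\infty f<1+\alpha/2$. We apply Lemma 3. We also apply Lemma 5 to every $C\in\Gamma$ with $2^d\le|C|\le D2^d$ and its family $\mathcal F$. All conclusions hold simultaneously with probability at least $1-3e^{d^8L-DL}\ge1-e^{-DL/2}$.

On this event, let $K\subseteq B_0$ be compact and convex, with $|K|\ge2^d$ and $K\cap\Pi=\emptyset$. Take $C\supseteq K$ from Lemma 3 and $\Xi$ from Lemma 5. Separating each $x\in\Xi$ from $K$ and rounding the normal, we get $u_x\in U$ with $\langle u_x,z-x\rangle\le2d^2\tau$ for all $z\in K$. Thus $|K\cap S(x,u_x)|\le\tau(2d^2)^d$, and (11) gives
$$
|K|\le|\{z\in C:\nu(z)=0\}|+o(1). \tag{14}
$$

Run the recursion (10), taking for $\sigma_j$ the sketch which Lemma 7 provides for $\pi_j$. These sketches depend on $K$ and $\Pi$, but every $\varphi_j$ belongs to $\mathcal F$. By (13) and property 1,
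$$
\Delta(\pi_j)\le(1+2H)\gamma2^d+H\sum_{x\in\Xi}m(x)\Big(\psi_j(x,u_x)-\sum_u\pi_j(x,u)\psi_j(x,u)\Big). \tag{15}
$$

Fix $x\in\Xi$. By Hoeffding's lemma, the quantity $\log\sum_u\exp\big(\gamma\sum_{i\le j}\psi_i(x,u)\big)$ increases in step $j$ by at most $\gamma\sum_u\pi_j(x,u)\psi_j(x,u)+\gamma^2/2$. It starts at $\log\#U$, and its final value is at least $\gamma\sum_j\psi_j(x,u_x)$. Hence the average over $j\le J$ of the large bracket in (15) is at most
$$
\frac{\log\#U}{\gamma J}+\frac\gamma2\le\gamma .
$$
By (11), some $j$ therefore satisfies $\Delta(\pi_j)\le(1+2H+2HD^2)\gamma2^d=o(2^d)$. Now (14), (12) and Lemma 6(b) give
$$
|K|\le\Big(\frac{1+\alpha/2}{\Psi(\theta)}+o(1)\Big)2^d<\frac{(1+\alpha)2^d}{\Psi(\theta)} .
$$
This proves the proposition. ∎

**Remark 2.** It matters that $F_\pi(x,u)$ omits the half region of $x$ itself. That one set would have a large influence on the value at $(x,u_x)$, and a sparse sample would usually miss it. Each of the other half regions has exponentially small influence by property 2.

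The failure probability in Proposition 1 is small enough for a union bound over all positions and shapes.

**Lemma 8.** *Fix $\theta\in\mathbb R$ and $\alpha>0$. If $n\ge2^d$ and $\theta(n,d)\le\theta$, then*
$$
\mathbb P\Big(\operatorname{disp}(P_n,\mathcal B_{\rm tor})>\frac{(1+\alpha)^3\,2^d}{\Psi(\theta)\,n}\Big)\le\frac1n .
$$

*Proof.* Rescale the torus to side length $\ell$, where $\ell^d=n/(1+\alpha)$. Except with probability $e^{-c_\alpha n}$, a Poisson process of intensity one on this torus can be coupled to be a subset of $P_n$.

Suppose that an empty test set has volume larger than $(1+\alpha)^22^d/\Psi(\theta)$. Shrinking it about an interior point gives an empty compact convex set $K$ of volume $(1+\alpha)2^d/\Psi(\theta)$. The shrinking factor is less than $1-d^{-2}$, so $K$ lies in a cube $y+[0,\ell]^d$ with $y\in\ell d^{-2}\mathbb Z^d$. Up to periodicity there are $d^{2d}$ such cubes, and in each of them the process is an ordinary Poisson process. It suffices to treat $y=0$.

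By John's theorem, $c+d^{-1}T\mathbb B\subseteq K\subseteq c+T\mathbb B$ for some $c$ and some positive definite $T$. The eigenvalues of $T$ are at most $d^2\ell$. Since $\det T\ge1$, they are at least $\eta=(d^2\ell)^{-d}$. Round the entries of $c$ and $T$ to multiples of $\eta/(2d)$, obtaining $c'$ and $T'$. Then $\|c-c'\|\le\eta/2$ and $\|T-T'\|\le\eta/2$, so that
$$
K\subseteq c'+3T'\mathbb B,\qquad|3T'\mathbb B|\le(9d/2)^d|K|\le|B_0| .
$$

At most $\exp(d^4\log n)\le\exp(d^4L)$ ellipsoids arise in this way. Each can be mapped into $B_0$ by a volume-preserving affine map, so Proposition 1 applies to it. The total failure probability is at most
$$
e^{-c_\alpha n}+d^{2d}e^{d^4L-DL/2}\le1/n .
$$
This proves the lemma. ∎

*Proof of Theorem 1.* Lemma 1 is the lower bound. For the upper bound use Lemma 8, and let $\alpha\to0$ and $\theta\to-\infty$. ∎

*Proof of Corollary 1.* (a) Apply Theorem 1 with $n=\lfloor(1\pm\alpha)2^d/\varepsilon\rfloor$ for small fixed $\alpha$, and use that the minimal dispersion is non-increasing in $n$.

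(b) Since the sequence $n(d)$ in Lemma 1 is arbitrary, the error term there is uniform over $n\ge d^{2d}$. Fix $\alpha\in(0,1)$, let $d$ be large, and then let $\ell$ be large. Any set of at most $(1-\alpha)2^d\ell^d$ points in a cube of side length $\ell$ then misses a convex subset of volume larger than one. ∎

*Proof of Theorem 2.* Let $Y_d=n2^{-d}\operatorname{disp}(P_n,\mathcal B)$. Since $Y_d\le n2^{-d}$, Lemma 8 and the continuity of $\Psi$ give $\mathbb E(Y_d-1/\Psi(\theta))_+\to0$. It remains to show that $\liminf\mathbb EY_d\ge1/\Psi(\theta)$. For $\theta=-\infty$ this follows from Lemma 1. So let $\theta$ be finite. It suffices to consider $\mathcal B_{\rm conv}$.

Fix $\alpha,v_1>0$ and rescale the cube to volume $(1+\alpha)n$. With probability $1-o(1)$ we can couple $P_n$ to be a subset of $\Pi$. Let $B_1\subseteq B_2$ be the centered balls of volumes $\frac12\log n$ and $v_12^d$. The cube contains at least $n^{2/3}$ disjoint translates of $B_2$. The corresponding translates of $B_1$ miss $\Pi$ independently, each with probability $n^{-1/2}$. Hence one of them does so with probability $1-o(1)$. Take the first such translate and move its center to the origin. Conditionally on this choice, $\Pi$ is still a Poisson process on $B_2\setminus B_1$.

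The set
$$
K=\{z\in B_2:\langle x,z-x\rangle<0\ \text{ for all }x\in\Pi\cap B_2\}
$$
is convex and misses $\Pi$. A point $z\in B_2$ belongs to $K$ exactly when the closed ball with diameter $[0,z]$ misses $\Pi$. If $V(z)=v2^d$, this ball has volume $v$. By (6), the fraction of it which lies outside $B_1$ tends to $\Psi(\theta)$. Dominated convergence gives
$$
2^{-d}\,\mathbb E|K|\longrightarrow\int_0^{v_1}e^{-v\Psi(\theta)}\,dv .
$$
Since $|K|\le v_12^d$, the exceptional events contribute only $o(2^d)$. Consequently,
$$
\liminf\mathbb EY_d\ge\frac1{1+\alpha}\int_0^{v_1}e^{-v\Psi(\theta)}\,dv .
$$
Let $\alpha\to0$ and $v_1\to\infty$. ∎

## 3 Conclusion

Under (G), and for $\theta(n,d)\to-\infty$, the gap in (1) closes: the minimal dispersion for convex test sets is asymptotic to $2^d/n$, in the cube and on the torus. In this range no point set improves on independent random points by any constant factor.

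For random points, Theorem 2 shows that the condition on $\theta(n,d)$ cannot be weakened to boundedness from above. For optimal points and finite $\theta$, we only know that the constant lies between $1$ and $1/\Psi(\theta)$. Our results do not decide the question of Danzer and Rogers whether the minimal dispersion is $O(1/n)$ for fixed $d$. They also do not provide an explicit point set attaining the bound of Theorem 1.
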